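# NEARLY MINIMAX ESTIMATION FOR NONELLIPTIC INVERSE PROBLEMS OF SEMIALGEBRAIC TYPE IN DIMENSION AT MOST THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear inverse problems in white noise of level $\varepsilon$ when the operator $K$ need not be elliptic. We assume that $\|Kf\|$ is equivalent to $\|m(D)f\|_{L^2}$, where $m$ is any bounded, even, temperate, semialgebraic weight. This covers convolutions on a bounded domain whose symbols vanish on algebraic sets, with no condition on curvature, multiplicity or singularities. In dimension $d\le3$ we determine, up to a factor $\varepsilon^{o(1)}$, the minimax $L^2$ risk on every Besov ball with $p<2$ and $s>d(1/p-1/2)$. It is an explicit supremum over ellipsoids. A Galerkin inversion followed by a thresholding iteration attains it adaptively, given a positive lower bound on $s-d(1/p-1/2)$. The proof rests on a new uncertainty principle, derived from $\ell^2$ decoupling and the multilinear Kakeya inequality.

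**Key words.** statistical inverse problems, nonelliptic operators, Galerkin methods, thresholding, Besov spaces, minimax estimation, decoupling

**AMS subject classifications.** 62G05, 65J20, 42B15

## 1. Introduction.

**1.1. Statistical model.** Let $\Omega$ be a nonempty open subset of the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $K$ be a bounded linear operator from the real space $L^2(\Omega)$ into a Hilbert space. The data are

$$g_\varepsilon=Kf+\varepsilon\dot W,\tag{1.1}$$

where $\dot W$ is Gaussian white noise. Functions on $\Omega$ are extended by zero, and the unknown lies in

$$\mathcal B=\{f\in L^2(\Omega):\ \|f\|_{B^s_{p,q}(\mathbb T^d)}\le M\}.$$

Throughout the paper

$$0<p<2,\qquad 0<q\le\infty,\qquad \gamma:=1/p-1/2,\qquad s':=s-d\gamma>0.\tag{1.2}$$

These classes model spatially inhomogeneous smoothness and call for nonlinear estimators. Our object is the minimax risk

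$$\mathcal R(\varepsilon)=\inf_{f_\varepsilon}\ \sup_{f\in\mathcal B}\ \mathbb E\|f_\varepsilon-f\|_{L^2}^2,\qquad\varepsilon\to0.$$

**1.2. Wavelet methods for elliptic operators.** Donoho [9] found the order of $\mathcal R(\varepsilon)$ for operators with a wavelet-vaguelette decomposition (WVD). Cohen, Hoffmann and Reiß [8] dispensed with explicit vaguelettes by intertwining a Galerkin iteration with two thresholding operators, one for the data and one for the solution. Later work removed logarithmic factors [18] and treated variational regularization [15].

These results rest on ellipticity, in a form such as $\|Kf\|\sim\|f\|_{H^{-t}}$. All frequencies of a given size are then damped equally, and the single number $t$ describes the operator.

**1.3. Nonelliptic operators.** Many operators have no such order. Magnetic susceptibility mapping, for instance, requires inverting a convolution in $\mathbb R^3$ whose symbol $\frac13-\xi_3^2/|\xi|^2$ vanishes on a cone [7]. For $p=2$ this causes little trouble, because the Fourier basis describes both the operator and the class. For $p<2$ the operator is described in frequency and the class in space, and no basis diagonalizes both.

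Particular situations have been analyzed. They include boxcar blur in one dimension [17], symbols vanishing at the highest frequencies [20], and anisotropic symbols bounded below by a product of powers [21]. Polyhedral estimators [19] come with computable risk bounds for any operator, but their near-optimality is known only under additional assumptions. To our knowledge, the minimax rate for $p<2$ has not been determined for a general class of symbols with zero sets of unrestricted algebraic geometry.

**1.4. Our approach: Reduction to one ellipsoid.** We replace $H^{-t}$ by the space defined by a bounded, even, temperate, semialgebraic weight $m$; see section 2. For $d\le3$ we prove that

$$\mathcal R(\varepsilon)=\varepsilon^{o(1)}\,\sup_{N,\ \omega}\ \min\Big\{N^{-2s}|\omega|^{2\gamma},\ \ \frac{\varepsilon^2}{|\omega|}\sum_{\xi\in\mathbb Z^d,\,|\xi|\le N}\ \frac1{\sup_{\xi+\omega}m^2}\Big\}.\tag{1.3}$$

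Here $N\ge1$, $\omega$ runs over the centered ellipsoids with semiaxes between $1$ and $N$, and $|\omega|$ is the product of the semiaxes.

To read the formula, consider functions of resolution $1/N$ that are localized on the ellipsoid polar to $\omega$. The first term is the energy that the Besov constraint allows them. The second is the variance incurred by estimating their coefficients. Thus the hardest signals live on a single ellipsoid, and knowing it would not improve the worst-case exponent.

The estimator keeps the two-threshold architecture of [8]. The thresholding of the data is replaced by a projection onto a confidence set, in the spirit of [19]. The contraction argument is that of iterative hard thresholding [1, 8], and the number of retained coefficients is selected as in [10].

The main work is an uncertainty principle, Theorem 4.1. Its inputs are the decoupling theorems of Bourgain and Demeter [3] and of Guth, Maldague and Oh [14], and the endpoint multilinear Kakeya inequality [6, 12]. Rescaling arguments for polynomials of bounded degree appear in [22]. Our weighted $L^4$ estimate is a form of refined decoupling [5, 13], whose use for weighted $L^2$ bounds is due to [4]. Lemma 4.4 is close to results in [11].

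Section 2 states the assumptions. Section 3 proves the lower bound, in every dimension. The uncertainty principle is established in section 4 and applied to the estimator in section 5. Section 6 evaluates (1.3) in examples. Appendix A verifies the assumptions for semialgebraic weights and convolution operators.

## 2. Assumptions on the operator $K$.

We write $B_r$ for the closed ball of radius $r$ about the origin and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The notation $a\lesssim b$ means $a\le Cb$, with $C$ independent of $\varepsilon$, of the resolution, and of the functions and sets involved. We write $a\sim b$ if $a\lesssim b\lesssim a$.

A weight $m:\mathbb R^d\to(0,\infty)$ is *temperate* if $m(\xi+\zeta)\le C\langle\zeta\rangle^Cm(\xi)$. We call it *tame* if, in addition, there is a polynomial $P\ge1$, with $|\partial^\alpha P|\lesssim P$ for all $\alpha$, such that on every segment $I$

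$$\max_IP\le2\min_IP\quad\Longrightarrow\quad\sup_Im\lesssim\inf_Im.\tag{2.1}$$

By Taylor's formula, $P$ is itself temperate. Every temperate semialgebraic weight is tame, and so are sums, products and real powers of tame weights (Appendix A).

We assume that, for a bounded even tame weight $m$,

$$\|Kf\|^2\sim\|f\|_m^2:=\sum_{\xi\in\mathbb Z^d}m(\xi)^2|\hat f(\xi)|^2,\qquad f\in L^2(\Omega).\tag{2.2}$$

The positivity of $m$ does not exclude zeros of the symbol. For a nonzero polynomial $Q$, put $\tilde Q=(\sum_\alpha|\partial^\alpha Q|^2)^{1/2}$. Suppose that $\overline\Omega\subset(-\frac12,\frac12)^d$ and that $K$ is a convolution on $\mathbb R^d$ whose symbol $\hat k$ satisfies

$$|Q|\,m_0\lesssim|\hat k|\lesssim\tilde Q\,m_0\tag{2.3}$$

with $m_0$ tame. Then the equivalence (2.2) holds with $m=\tilde Qm_0$ (Appendix A).

Let $\mathcal E_N$ be the set of centered ellipsoids with $B_1\subset\omega\subset B_N$. We define

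$$m_\omega(\xi)=\sup_{\xi+\omega}m,\qquad\mathcal V(N,\omega)=\frac1{|\omega|}\sum_{\xi\in\mathbb Z^d\cap B_N}m_\omega(\xi)^{-2},\qquad\mathcal V_N(u)=\sup_{\omega\in\mathcal E_N,\ |\omega|=u}\mathcal V(N,\omega),$$

and

$$\Psi(\varepsilon)=\sup_{N\ge1,\ \omega\in\mathcal E_N}\min\{N^{-2s}|\omega|^{2\gamma},\ \varepsilon^2\mathcal V(N,\omega)\}.\tag{2.4}$$

Since $\langle\xi\rangle^{-C}\lesssim m\lesssim1$ and $s'>0$, we have $\varepsilon^2\lesssim\Psi(\varepsilon)\lesssim\varepsilon^c$ for some $c>0$.

We shall use three facts about polynomials of bounded degree. They follow from John's ellipsoid theorem and the equivalence of norms in finite dimension. If $T$ is bounded and convex, $\omega$ is a centered ellipsoid and $0<c\le1$, then

$$\sup_T|Q_1|\,\sup_T|Q_2|\lesssim\sup_T|Q_1Q_2|,\qquad\sup_{T+d(T-T)}|Q|\lesssim\sup_T|Q|,\qquad\sup_{\xi+c\omega}|Q-Q(\xi)|\lesssim c\sup_{\xi+\omega}|Q|.\tag{2.5}$$

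Standard properties of periodic Besov spaces and trigonometric polynomials can be found in [23].

## 3. The lower bound.

THEOREM 3.1. *Assume* (1.2) *and* (2.2). *Then, in every dimension, $\mathcal R(\varepsilon)\gtrsim\Psi(\varepsilon)$.*

*Proof.* Fix $N$ and $\omega\in\mathcal E_N$. After a translation, $\Omega$ contains a small ball $B_{2r}$. Let $\varphi$ be a smooth real function supported there and equal to $1$ on $B_r$.

For a large constant $R$, raise to $R$ all the semiaxes of $\omega$ that are smaller than $R$. Write the resulting ellipsoid as $\omega'=AB_1$, with $A$ symmetric and positive definite. Then $|\omega'|\sim|\omega|$ and $\omega'\subset\omega+B_R$, so that $m_{\omega'}\lesssim m_\omega$.

Scan the points $\xi\in\mathbb Z^d\cap B_N$ in order of increasing $m_\omega(\xi)$. Retain $\xi$ if $\{\xi,-\xi\}+\omega'$ is disjoint from the corresponding sets of the points already retained. Each retained point $\xi_i$ excludes $O(|\omega|)$ later points, and therefore

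$$\sum_im_\omega(\xi_i)^{-2}\gtrsim\mathcal V(N,\omega).\tag{3.1}$$

Let $\phi\ge0$ be a nonzero smooth even function supported in $B_1$. Define real functions $G_i$ on $\mathbb R^d$ by

$$\hat G_i(\xi)=|\omega'|^{-1/2}\big[\phi(A^{-1}(\xi-\xi_i))+\phi(A^{-1}(\xi+\xi_i))\big],$$

and let $g_i$ be their periodizations. For a real vector $c$, put $G=\sum c_iG_i$ and $g=\sum c_ig_i$. The $\hat G_i$ have disjoint supports, so Plancherel's theorem gives, for every integer $k\ge0$,

$$\int_{\mathbb R^d}(1+|Ax|)^{2k}|G|^2\,dx\le C_k|c|^2,\qquad\|g\|_{L^2}\sim|c|.\tag{3.2}$$

These constants are uniform for large $R$. Applying the Cauchy–Schwarz inequality to the periodization, with $k=d$, we get $\|g\|_{L^2(\mathbb T^d\setminus B_r)}\le C_rR^{-d}|c|$. We fix $R$ so large that

$$\|\varphi g\|_{L^2}\gtrsim|c|.\tag{3.3}$$

Hölder's inequality and (3.2) give $\|G\|_{L^p}\lesssim|\omega|^{-\gamma}|c|$. The same bound holds for $g$. This is immediate for $p\le1$ and follows by interpolation with $L^2$ for $1<p<2$. Since $g$ has degree $O(N)$, Bernstein's inequality yields

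$$\|\varphi g\|_{B^s_{p,q}}\lesssim N^s|\omega|^{-\gamma}|c|.\tag{3.4}$$

Finally, multiplication by $\varphi$ is bounded for $\|\cdot\|_m$, because $m$ is temperate. Hence $\|K(\varphi g_i)\|\lesssim m_\omega(\xi_i)$.

Set $c_i=\lambda\varepsilon/m_\omega(\xi_i)$, where $\lambda\le1$ is maximal subject to $|c|\le c_0N^{-s}|\omega|^\gamma$. For small $c_0$, all the functions $\varphi\sum\pm c_ig_i$ belong to $\mathcal B$ by (3.4). Changing one sign moves the mean of the data by $O(\varepsilon)$. Assouad's lemma [24], together with (3.3) and (3.1), gives

$$\mathcal R(\varepsilon)\gtrsim|c|^2\gtrsim\min\{N^{-2s}|\omega|^{2\gamma},\ \varepsilon^2\mathcal V(N,\omega)\}.\qquad\square$$

## 4. An uncertainty principle.

Let $N\ge2$ be a power of two, and let $\mathcal P_N$ be the space of trigonometric polynomials with spectrum in $B_N$. We write $h_S$ for the function whose Fourier transform is $1_S\hat h$, both on $\mathbb T^d$ and on $\mathbb R^d$.

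Let $\mathcal A_N$ be the family of nonempty intersections of $\mathbb Z^d\cap B_N$ with at most $2d+1$ half-spaces. It has $N^{O(1)}$ elements. Let $\mathcal G_N\subset\mathbb T^d$ be the grid of mesh $1/(8N)$. We put

$$[h]_N=\max_{\Delta\in\mathcal A_N}\ \max_{x\in\mathcal G_N}\frac{|h_\Delta(x)|}{\sigma(\Delta)},\qquad\sigma(\Delta)^2=\sum_{\xi\in\Delta}m(\xi)^{-2}.\tag{4.1}$$

We shall see that the inverted noise is at most $\varepsilon|\log\varepsilon|$ in this norm, with high probability. The next result limits the energy that such a function can put on a small set.

THEOREM 4.1. *Let $d\le3$ and let $m$ be tame. For every $\eta>0$ there is a constant $C_\eta$ such that, for all $N$ as above, $h\in\mathcal P_N$, $u\in[1,N^d]$ and measurable $E\subset\mathbb T^d$,*

$$\|h\|_{L^2(E)}^4\le C_\eta N^\eta\|h\|_{L^2}^2\Big((u|E|)^{1/d}\|h\|_{L^2}^2+u|E|\,\mathcal V_N(u)\,[h]_N^2\Big).\tag{4.2}$$

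The proof first controls $h$ by its restrictions to convex frequency sets on which $P$ is nearly constant. It then shows that, at each point of $E$, the sets that matter can all be accounted for by one ellipsoid. In this section constants may depend on $\eta$, unless otherwise stated.

**4.1. Preliminaries: Decoupling and the Kakeya inequality.** We use the following three results. In the first two, $F$ is a Schwartz function, $0<\delta<1/2$, $\kappa>0$ is arbitrary, and $C$ depends only on $\phi$ and $\kappa$.

**(D1)** [3, Theorem 1.1 and (3)]. Let $\phi$ be smooth, with $\phi''\ne0$ on $[0,1]$. Partition $[0,1]$ into intervals $I$ of length $\sim\delta^{1/2}$. If $\hat F$ is supported in $\{\xi_1\in[0,1],\ |\xi_2-\phi(\xi_1)|\le\delta\}$, then

$$\|F\|_4^2\le C\delta^{-\kappa}\sum_I\|F_{\{\xi_1\in I\}}\|_4^2.$$

This is a statement in $\mathbb R^2$. It extends to $\mathbb R^3$ by Fubini's theorem and Minkowski's inequality.

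**(D2)** [14, main theorem]. Let $\phi$ be a smooth function on $\mathbb R^2$. There is a finite family of parallelograms $R$, with overlap at most $C\delta^{-\kappa}$, on each of which $\phi$ is within $C\delta$ of an affine function $l_R$, such that

$$\|F\|_4^2\le C\delta^{-\kappa}\sum_R\|F_{R\times\mathbb R}\|_4^2$$

whenever $\hat F$ is supported in $\{\xi'\in[0,1]^2,\ |\xi_3-\phi(\xi')|\le\delta\}$. No curvature assumption is made.

**(K)** [6, Theorem 1]. Let $d\ge2$. Let $e_i$ be finitely many unit vectors, let $\pi_i$ be the orthogonal projection onto $e_i^\perp$, and let $G_i\ge0$ be continuous and compactly supported on $e_i^\perp$. Then

$$\int_{\mathbb R^d}\Big(\sum_{i_1,\dots,i_d}|\det(e_{i_1},\dots,e_{i_d})|\prod_{k=1}^dG_{i_k}(\pi_{i_k}x)\Big)^{\frac1{d-1}}dx\le C_d\Big(\sum_i\int G_i\Big)^{\frac d{d-1}}.$$

In [6] the $G_i$ are positive combinations of indicators of unit balls. The form above follows by scaling and approximation.

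**4.2. Decoupling near an algebraic set.** A *cell* is a compact convex polytope defined by at most ten linear inequalities. By the theorem of M. Riesz, every cell $S$ satisfies

$$\|F_S\|_4\le C\|F\|_4\tag{4.3}$$

with an absolute constant.

Fix $\eta>0$ and a nonzero real polynomial $P_0$. A *$c$-system* is a finite family of cells $S$ with weights $a_S\ge1$. Each cell is either *terminal*, in which case $P_0$ does not vanish on it, or carries a number $\delta_S\le1/2$ with $|P_0|<\delta_S$ on $S$. We require that

$$\sum_{S\text{ not terminal}}a_S^2\,\delta_S^\eta\,1_S\le c.\tag{4.4}$$

Thus weights and overlaps are paid for by a decrease of the polynomial.

LEMMA 4.2. *Let $d\le3$. For every $c>0$ there is a $c$-system such that every Schwartz function with spectrum in $B_2$ satisfies*

$$\|F\|_4^2\le\sum_Sa_S\|F_S\|_4^2.\tag{4.5}$$

*Proof.* Call a compact set $Y$ *good* if, for every $c>0$, there are a $c$-system and an open set $U\supset Y$ such that (4.5) holds for spectra in $U$. Compact subsets of good sets are good. We must show that $B_2$ is good.

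We first prove a gluing property: *if $Y_0\subset Y$ is good and every compact subset of $Y\setminus Y_0$ is good, then $Y$ is good.*

Take a $(c/32)$-system $(S,a_S)$ for $Y_0$, with its neighborhood $U_0$. Let $\psi\in C_c^\infty(U_0)$ equal $1$ near $Y_0$, and put $G=F-\psi(D)F$. We apply (4.5) to $F-G$ and (4.3) to $G$. This gives

$$\|F\|_4^2\le4\sum_Sa_S\|F_S\|_4^2+C_1\|G\|_4^2,$$

where $C_1\ge1$ depends on the system just chosen.

Next take a $c'$-system $(S',a_{S'})$ for the compact set $Y\cap\operatorname{supp}(1-\psi)$, with its neighborhood $U_1$. Let $U$ be the union of $U_1$ and the interior of $\{\psi=1\}$; it contains $Y$. If $F$ has spectrum in $U$, then $G$ has spectrum in $U_1$, and

$$\|G\|_4^2\le\sum a_{S'}\|G_{S'}\|_4^2\le C_2\sum a_{S'}\|F_{S'}\|_4^2,\qquad C_2=(1+\|\check\psi\|_1)^2.$$

With $c'=c/(2C_1^2C_2^2)$, the two reweighted families together form a $c$-system. This proves the gluing property. In particular, finite unions of good sets are good.

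Let $Z$ be the zero set of $P_0$. The following compact sets are good.

1. A sufficiently small ball about a point outside $Z$. One terminal cube suffices.

2. A point or a segment in $Z$. Take one box that contains it in its interior, with $a_S=1$. The number $\delta_S$ tends to zero with the thickness of the box.

3. A short smooth arc in $Z$ with nonvanishing curvature. In suitable affine coordinates it is a graph over the $\xi_1$ axis, and (D1) applies to its $\delta$-neighborhood. The part of this neighborhood above $I$ lies in a box of diameter $O(\delta^{1/2})$ whose first side is $I$. These boxes overlap at most twice, and we can take $a_S=C\delta^{-\kappa}$ and $\delta_S=C\delta^{1/2}$. Condition (4.4) holds if $\kappa<\eta/4$ and $\delta$ is small.

4. For $d=3$, a small piece of a smooth surface in $Z$. In suitable affine coordinates it lies above the interior of $[0,1]^2$, in a graph that is contained in $Z$ above the whole square. Apply (D2) and use the cells
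$$S=\{\xi'\in R\cap[0,1]^2,\ |\xi_3-l_R(\xi')|\le(C+1)\delta\}.$$
They lie within $O(\delta)$ of $Z$, so $\delta_S=O(\delta)$. The left side of (4.4) is $O(\delta^{\eta-3\kappa})$, which is small if $\kappa<\eta/3$ and $\delta$ is small.

By semialgebraic stratification [2, Chapter 9], there are closed sets $Z_0\subset\dots\subset Z_{d-1}=Z$ such that $Z_0$ is finite and each $Z_k\setminus Z_{k-1}$ is empty or a smooth manifold of dimension $k$. After adding finitely many points to $Z_0$, each one-dimensional component is straight or has nonvanishing curvature.

By items 1–4, the set $Z_0$ is good, and so are the compact subsets of $Z_k\setminus Z_{k-1}$ and of $\mathbb R^d\setminus Z$. The gluing property shows successively that the sets $Z_k\cap B_2$, and then $B_2$, are good. $\square$

**4.3. Iteration.** We denote by $T^\circ$ the polar of a symmetric convex set $T$.

PROPOSITION 4.3. *Let $d\le3$, $\eta>0$, and let $P$ be the polynomial in* (2.1). *There is a finite family $\Theta$ of open convex polytopes $\theta\subset(-2N,2N)^d$, each with $O(\log N)$ facets, such that*

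$$\sup_\theta P\lesssim\inf_\theta P,\qquad\sum_{\theta\in\Theta}1_\theta\lesssim N^\eta.\tag{4.6}$$

*Moreover, for each nonzero $h\in\mathcal P_N$ there are continuous periodic functions $\rho_\theta\ge0$ with*

$$\int_{\mathbb T^d}\rho_\theta\lesssim\|h_\theta\|_2^2,\qquad\|\rho_\theta\|_\infty\lesssim\|h_\theta\|_\infty^2,\qquad\rho_\theta(x+z)\sim\rho_\theta(x)\ \text{ for }z\in(\theta-\theta)^\circ,\tag{4.7}$$

*whose sum $\rho$ is positive and satisfies*

$$\int_{\mathbb T^d}\frac{|h|^4}{\rho}\lesssim N^\eta\|h\|_2^2.\tag{4.8}$$

*Proof. Step 1: finitely many systems suffice.* The real polynomials $P_0$ of degree at most $\deg P$ with

$$\sup_{B_{1/d}}|P_0|\le1\le\sup_{B_1}|P_0|$$

form a compact set $\mathcal K$ that does not contain $0$. For each of them take the system of Lemma 4.2 with $c=1/(2C_0)$. Here $C_0\ge1$ is a constant depending only on $d$, which is determined in Step 3.

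Enlarge each cell $S$ to an open polytope $S^+$ by relaxing its defining inequalities slightly. Finitely many compact sets with empty intersection keep this property under a small enlargement, so (4.4) remains valid for the $S^+$. We can also arrange that $|P_0|<\delta_S$ on the closure of $S^+$ or, for terminal cells, that $P_0$ does not vanish there.

These properties persist for all polynomials near $P_0$. By compactness, finitely many systems serve all of $\mathcal K$. Consequently the number of cells and the weights are uniformly bounded, and the polynomial is uniformly bounded away from zero on the terminal sets $S^+$. There is also one number $L\ge1$ such that $S+B_{1/L}\subset S^+$ for all cells.

*Step 2: the tree.* We build a tree of open convex sets with root $(-2N,2N)^d$. For a node $\nu$, put $P_\nu=\sup_\nu P$. By John's theorem there are a point $z_\nu$ and an invertible matrix $A_\nu$ with

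$$z_\nu+A_\nu B_{1/d}\subset\overline\nu\subset z_\nu+A_\nu B_1.$$

If $\nu$ is not a leaf, we use a system that serves the polynomial $P(z_\nu+A_\nu\,\cdot)/P_\nu\in\mathcal K$. The children of $\nu$ are the nonempty sets

$$\nu'=\nu\cap(z_\nu+A_\nu S^+),$$

with weights $a_{\nu'}=a_S$. A child is a leaf if $S$ is terminal. Let $\Theta$ be the family of leaves.

The first property in (4.6) follows from Step 1. A child that is not a leaf satisfies $P_{\nu'}\le\delta_SP_\nu\le P_\nu/2$. Since $1\le P\lesssim N^{\deg P}$ on the root, the depth is $O(\log N)$. This bounds the number of facets.

Define $n_\theta=1_\theta$ for leaves, and $n_\nu=C_0\sum_{\nu'}a_{\nu'}^2n_{\nu'}$ for the other nodes. For a large constant $C_1$ we claim that

$$n_\nu\le C_1P_\nu^\eta\,1_\nu.\tag{4.9}$$

Indeed, by induction and (4.4), the children that are not leaves contribute at most $C_0c\,C_1P_\nu^\eta=\frac12C_1P_\nu^\eta$. The others contribute at most a fixed constant, which is less than $C_1/2$.

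*Step 3: the weighted inequality.* For a leaf $\theta$ set

$$\rho_\theta(x)=\int_{\mathbb R^d}|h_\theta(x+A_\theta^{-T}y)|^2(1+|y|/L)^{-d-1}dy.$$

Then $\rho_\theta(x+z)\le(1+|A_\theta^Tz|/L)^{d+1}\rho_\theta(x)$, and (4.7) follows. The function $y\mapsto h_\theta(x+A_\theta^{-T}y)$ has spectrum in a ball of radius one, so we also have $|h_\theta|^2\lesssim\rho_\theta$.

Let $\rho_\nu$ be the sum of the $\rho_\theta$ over the leaves below $\nu$. The inclusion $\theta\subset\nu$ implies $|A_\theta^Tz|\le d|A_\nu^Tz|$. Hence, if $\nu'$ is $\nu$ or one of its children,

$$(1+d|y|/L)^{-d-1}\rho_{\nu'}(x)\le\rho_{\nu'}(x+A_\nu^{-T}y)\le(1+d|y|/L)^{d+1}\rho_{\nu'}(x).\tag{4.10}$$

Fix a Schwartz function $\chi$ with spectrum in $B_1$ and $|\chi|\ge1$ on $B_1$. Given $x$, let

$$F(y)=\chi(y/L)\,e^{-2\pi i(A_\nu^{-1}z_\nu)\cdot y}\,h_\nu(x+A_\nu^{-T}y),$$

and let $F^{\nu'}$ be the same expression with $h_{\nu'}$ in place of $h_\nu$. The spectrum of $F$ lies in $B_2$. Since $S+B_{1/L}\subset S^+$, we have $F_S=(F^{\nu'})_S$ for the child $\nu'$ associated with $S$. Therefore (4.5) and (4.3) give

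$$\|F\|_4^2\le C\sum_{\nu'}a_{\nu'}\|F^{\nu'}\|_4^2.$$

Each $\rho_\nu$ is either positive or identically zero. In the second case this inequality shows, by induction, that $h_\nu=0$. We omit such nodes. By the Cauchy–Schwarz inequality,

$$\frac{\|F\|_4^4}{\rho_\nu(x)}\le C^2\sum_{\nu'}a_{\nu'}^2\frac{\|F^{\nu'}\|_4^4}{\rho_{\nu'}(x)}.$$

Put $q_\nu=|h_\nu|^4/\rho_\nu$. From (4.10) and the decay of $\chi$ we obtain

$$\int_{|y|\le L}q_\nu(x+A_\nu^{-T}y)\,dy\le C_d\sum_{\nu'}a_{\nu'}^2\int_{\mathbb R^d}\frac{q_{\nu'}(x+A_\nu^{-T}y)}{(1+|y|/L)^{d+1}}\,dy.$$

We integrate over $x\in\mathbb T^d$. The factors $L^d$ cancel, and

$$\int q_\nu\le C_0\sum_{\nu'}a_{\nu'}^2\int q_{\nu'},$$

where $C_0$ depends only on $d$, as Step 1 required.

For leaves we have $\int q_\theta\lesssim\|h_\theta\|_2^2$. Iteration, Parseval's identity and (4.9) now give

$$\int\frac{|h|^4}{\rho}\lesssim\sum_\xi n_{\rm root}(\xi)|\hat h(\xi)|^2\lesssim N^{\eta\deg P}\|h\|_2^2.$$

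Also $\sum_\theta1_\theta\le n_{\rm root}$. Renaming $\eta$ completes the proof. $\square$

**4.4. Selection of the ellipsoid.** For a finitely supported positive measure $\mu$ on $B_1$, define

$$\mathcal D(\mu)=\int|\det(y_1,\dots,y_d)|\,d\mu(y_1)\cdots d\mu(y_d).$$

LEMMA 4.4. *For $0<v\le1/2$ there is a symmetric convex body $T\subset B_1$ of volume at most $v$ such that*

$$\mu(B_1\setminus T)\le C_d\log(1/v)\,(\mathcal D(\mu)/v)^{1/d}.$$

*Proof.* Let $T$ be a symmetric convex body of volume greater than $v$. After a volume-preserving linear change of variables, $B_r\subset T\subset B_{\sqrt d\,r}$ with $r^d\gtrsim v$. For a small constant $c_d$, every slab $\{|e\cdot y|\le c_dr\}$ with $|e|=1$ contains at most half the volume of $T$.

Put $b=\mathcal D(\mu)^{1/d}/(c_dr)$. Suppose that every such slab misses mass greater than $b$. We can then choose $y_1,\dots,y_d$ in turn, each outside a slab around the span of its predecessors. This gives $\mathcal D(\mu)>b^d(c_dr)^d$, a contradiction.

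Hence some slab halves the volume of $T$ and discards mass at most $b\lesssim(\mathcal D(\mu)/v)^{1/d}$. Start from $B_1$ and repeat this $O(\log(1/v))$ times. $\square$

*Proof of Theorem* 4.1. Take $\Theta$ and $\rho_\theta$ from Proposition 4.3, and put $T_\theta=(\theta-\theta)^\circ\cap B_1$. Choose $y_{\theta,1},\dots,y_{\theta,d}\in T_\theta$ with maximal determinant. By Cramer's rule,

$$T_\theta\subset d\operatorname{conv}\{\pm y_{\theta,1},\dots,\pm y_{\theta,d}\}.\tag{4.11}$$

Let $\mu_x$ be the sum, over all $\theta$ and $i$, of the point masses $\rho_\theta(x)$ at $y_{\theta,i}$.

We first bound $\mathcal D(\mu_x)$. Let $y=y_{\theta,i}$ and $e=y/|y|$. For $x\in[0,1]^d$, (4.7) gives

$$|y|\rho_\theta(x)\lesssim\int_0^{|y|}\rho_\theta(x+te)\,dt\le\int_{\mathbb R}(\chi_0\rho_\theta)(x+te)\,dt,$$

where $\chi_0\ge0$ is a fixed continuous cutoff equal to $1$ on $[-1,2]^d$. The last integral depends only on the projection of $x$ onto $e^\perp$, and its integral over $e^\perp$ is $O(\int_{\mathbb T^d}\rho_\theta)$. Hölder's inequality and (K) therefore yield

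$$\int_E\mathcal D(\mu_x)^{1/d}dx\lesssim|E|^{1/d}\int_{\mathbb T^d}\rho\lesssim N^\eta|E|^{1/d}\|h\|_2^2.\tag{4.12}$$

For $d=1$ this follows directly from the preceding display.

Now fix $x$ and apply Lemma 4.4 to $\mu_x$ with $v=c_0/u$, where $c_0$ is a small constant. Let $T$ be the resulting body. Let $\Theta_x$ consist of those $\theta$ whose $d$ vectors all lie in $T$. Then

$$\sum_{\theta\notin\Theta_x}\rho_\theta(x)\lesssim\log N\,(u\,\mathcal D(\mu_x))^{1/d}.\tag{4.13}$$

Suppose that $\Theta_x$ is not empty. By John's theorem, $T^\circ$ contains a centered ellipsoid $\omega_0$ with $|\omega_0|\ge c_d/v$. For $\theta\in\Theta_x$, (4.11) gives $T_\theta\subset dT$, and hence

$$\omega_0\subset d\,T_\theta^\circ\subset d\,(\overline{\theta-\theta}+B_1).$$

Let $\xi\in\theta$. By (2.5), (4.6) and the temperance of $P$, we have $\sup_{\xi+\omega_0}P\lesssim P(\xi)$. The last inequality in (2.5) shows that $P$ varies by a factor at most $2$ on $\xi+c\omega_0$, for a small $c$ independent of $c_0$. By (2.1), $m\lesssim m(\xi)$ there.

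We take $c$ so small that also $c\omega_0\subset B_N$, and then $c_0$ so small that $|c\omega_0|\ge u$. Raise to $1$ the semiaxes of $c\omega_0$ that are below $1$, and then shrink the longer ones as needed. This produces $\omega\in\mathcal E_N$ with $|\omega|=u$ and $\omega\subset c\omega_0+B_1$. Since $m$ is temperate,

$$m_\omega(\xi)\lesssim m(\xi)\qquad\text{for all }\theta\in\Theta_x\text{ and }\xi\in\theta.\tag{4.14}$$

A barycentric subdivision splits $\theta$ into $O(\log^CN)$ relatively open simplices. Thus $\theta\cap\mathbb Z^d\cap B_N$ is a disjoint union of $O(\log^CN)$ members of $\mathcal A_N$. On $\mathcal P_N$, the supremum norm is equivalent to the maximum over $\mathcal G_N$. With a larger $C$ it follows that

$$\|h_\theta\|_\infty^2\lesssim\log^CN\,[h]_N^2\sum_{\xi\in\theta\cap\mathbb Z^d\cap B_N}m(\xi)^{-2}.$$

Together with (4.7), (4.14) and the overlap bound in (4.6), this gives

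$$\sum_{\theta\in\Theta_x}\rho_\theta(x)\lesssim N^{2\eta}\,u\,\mathcal V_N(u)\,[h]_N^2.\tag{4.15}$$

Finally, the Cauchy–Schwarz inequality gives

$$\|h\|_{L^2(E)}^4\le\int_{\mathbb T^d}\frac{|h|^4}{\rho}\ \int_E\rho.$$

The first factor is bounded by (4.8), and the second by (4.12), (4.13) and (4.15). After renaming $\eta$, we obtain (4.2). $\square$

## 5. Nonlinear estimation by Galerkin inversion and thresholding.

Fix $s_0\in(0,1]$ and choose $J$ with $2^{-Js_0}\sim\varepsilon$. Let $V$ consist of the restrictions to $\Omega$ of the piecewise constant functions of mesh $2^{-J}$. We first compute the least squares Galerkin solution $y\in V$, defined by

$$\langle Ky,Kv\rangle=\langle g_\varepsilon,Kv\rangle\quad\text{for all }v\in V.\tag{5.1}$$

Let $\sum_{j\ge0}\psi_j=1$ be a Littlewood–Paley partition with $0\le\psi_j\le1$ and $\operatorname{supp}\psi_j\subset B_{2^{j+1}}$. Put $f_j=\psi_j(D)f$ and $y_j=\psi_j(D)y$.

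Each level $j\le J$ is treated separately, with $N=2^{j+1}$ and $n=\#\mathcal G_N$. Functions on $\mathcal G_N$ carry the norm $\|F\|^2=n^{-1}\sum|F(x)|^2$, in which $\mathcal P_N$ embeds isometrically. The grid values of $f_j$ are, up to normalization, the coefficients of $f$ in an oversampled wavelet frame.

We use two operators. The first, $\Pi$, is the nearest point projection onto the closed convex set

$$\mathcal C_j=\{F\in\mathcal P_N:\ [F-y_j]_N\le\tau\},\qquad\tau=\varepsilon|\log\varepsilon|.$$

The second, $H_\ell$, keeps $\ell$ grid values of largest modulus and sets the others to zero.

Let $\eta>0$ be a parameter. We define a candidate $F^u$ for each $u\in\mathcal U=\{1,2,4,\dots,N^d\}\cup\{\infty\}$. Put $F^1=y_j$ and $F^\infty=0$. For the other values, $F^u$ is the result of $\lceil\log_2(1/\varepsilon)\rceil$ steps of

$$F_{(0)}=0,\qquad F_{(k+1)}=H_{\ell_u}\Pi F_{(k)},\qquad\ell_u=\lfloor\varepsilon^\eta n/u\rfloor.\tag{5.2}$$

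To select a candidate, set $\Phi(\infty)=0$ and, for finite $u$,

$$\Phi(u)=\varepsilon^{1-\eta}\max_{u'\in\mathcal U,\ u\le u'<\infty}\mathcal V_N(u')^{1/2}.$$

Let $\hat u$ minimize $\Gamma(u)+2\Phi(u)$ over $\mathcal U$, where

$$\Gamma(u)=\max_{u'\in\mathcal U,\ u'\le u}\big(\|F^u-F^{u'}\|-2\Phi(u')\big)_+.$$

The estimate of $f_j$ is the orthogonal projection of $F^{\hat u}$ onto $\mathcal P_N$. We sum these estimates over $j\le J$, take the real part, restrict it to $\Omega$, and project onto the $L^2$ ball of radius $1/\varepsilon$. The result is $f_\varepsilon$. It does not depend on $s,p,q$ or $M$.

THEOREM 5.1. *Let $d\le3$ and assume* (2.2) *for a bounded even tame weight $m$. There is a choice $\eta=\eta(\varepsilon)\to0$, depending only on $m$ and $s_0$, such that every ball $\mathcal B$ satisfying* (1.2) *with $s'>s_0$ obeys*

$$\sup_{f\in\mathcal B}\mathbb E\|f_\varepsilon-f\|_{L^2}^2\lesssim|\log\varepsilon|^2\,\varepsilon^{-2(1+\gamma)\eta(\varepsilon)}\,\Psi(\varepsilon)\qquad\text{as }\varepsilon\to0.\tag{5.3}$$

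*Consequently $\mathcal R(\varepsilon)=\varepsilon^{o(1)}\Psi(\varepsilon)$ for every ball satisfying* (1.2).

*Proof. Step 1: the confidence sets.* For $\Delta\in\mathcal A_N$ and $x\in\mathcal G_N$, consider the functional

$$\Lambda(h)=(\psi_j(D)h)_\Delta(x)/\sigma(\Delta).$$

By the Cauchy–Schwarz inequality and (2.2), $|\Lambda(h)|\le\|h\|_m\lesssim\|Kh\|$ on $L^2(\Omega)$.

By (5.1), $Ky$ is the orthogonal projection of the data onto $KV$. Hence $\Lambda(y-f)$ is Gaussian with standard deviation $O(\varepsilon)$. Its mean is bounded by a multiple of

$$\inf_{v\in V}\|K(f-v)\|\lesssim2^{-Js_0}\|f\|_{H^{s_0}}\lesssim\varepsilon.$$

There are $\varepsilon^{-O(1)}$ triples $(j,\Delta,x)$. For small $\varepsilon$, we therefore have $f_j\in\mathcal C_j$ for all $j\le J$, with probability at least $1-\varepsilon^4$. The complementary event contributes $O(\varepsilon^2)=O(\Psi(\varepsilon))$ to the risk, and we exclude it from now on.

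*Step 2: contraction.* Let $1<u<\infty$, and let $h\in\mathcal P_N$ satisfy $[h]_N\le2\tau$. We claim that, for $\varepsilon\le\varepsilon_0(\eta,m,s_0)$,

$$\|1_Ih\|\le\tfrac16\big(\|h\|+\Phi(u)\big)\qquad\text{whenever }I\subset\mathcal G_N,\ \#I\le\ell_u.\tag{5.4}$$

Indeed, $|h|^2$ is bounded by a multiple of its convolution with $N^d(1+N|x|)^{-d-1}$. Thus $\|1_Ih\|^2\lesssim\int|h|^2w$ for some $w$ with $0\le w\le1$ and $\int w\le\ell_u/n$. Such an integral is at most the supremum of $\int_E|h|^2$ over sets with $|E|\le\varepsilon^\eta/u$.

Since $N\lesssim\varepsilon^{-1/s_0}$, Theorem 4.1 with a sufficiently small exponent gives

$$\|1_Ih\|^4\le C(\eta)\,\varepsilon^{-\eta/(2d)}\|h\|^2\big(\varepsilon^{\eta/d}\|h\|^2+\varepsilon^\eta\tau^2\mathcal V_N(u)\big).$$

This implies (5.4) for small $\varepsilon$.

Let $e_\ell=\|f_j-H_\ell f_j\|$. Every grid function $F$ satisfies

$$\|f_j-H_\ell F\|\le e_\ell+3a,\qquad a:=\max_{\#I\le\ell}\|1_I(F-f_j)\|.\tag{5.5}$$

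To see this, let $I$ and $I^*$ be the sets of $\ell$ points selected for $F$ and for $f_j$. Then

$$\|1_{I^*\setminus I}f_j\|\le\|1_{I^*\setminus I}F\|+a\le\|1_{I\setminus I^*}F\|+a\le\|1_{I\setminus I^*}f_j\|+2a.$$

So the error off $I$ is at most $e_\ell+2a$, while the error on $I$ is at most $a$.

Now take $h=\Pi F_{(k)}-f_j$. Since $f_j\in\mathcal C_j$, we have $[h]_N\le2\tau$ and $\|h\|\le\|F_{(k)}-f_j\|$. Combining (5.4) and (5.5), we get

$$\|F_{(k+1)}-f_j\|\le e_{\ell_u}+\tfrac12\|F_{(k)}-f_j\|+\tfrac12\Phi(u).$$

Therefore

$$\|F^u-f_j\|\le b(u)+\Phi(u),\qquad b(u):=2e_{\ell_u}+\varepsilon\|f_j\|.\tag{5.6}$$

This also holds for $u=\infty$, with $b(\infty):=3\|f_j\|$. It holds for $u=1$ with $b(1):=0$, after decreasing $\varepsilon_0$. Indeed, the choice $\Delta=\mathbb Z^d\cap B_N$ gives $\|y_j-f_j\|\lesssim\tau\mathcal V_N(1)^{1/2}$.

We now let $\eta(\varepsilon)$ tend to zero so slowly that $\varepsilon\le\varepsilon_0(\eta(\varepsilon),m,s_0)$. The constants below do not depend on $\eta$.

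*Step 3: selection.* The function $b$ is nondecreasing and $\Phi$ is nonincreasing. Thus (5.6) gives $\Gamma(u)\le2b(u)$, and for every $u\in\mathcal U$

$$\Gamma(\hat u)+2\Phi(\hat u)\le2b(u)+2\Phi(u).$$

The distance $\|F^{\hat u}-F^u\|$ is at most $\Gamma(u)+2\Phi(\hat u)$ if $\hat u\le u$, and at most $\Gamma(\hat u)+2\Phi(u)$ otherwise. In both cases

$$\|F^{\hat u}-f_j\|\le5\big(b(u)+\Phi(u)\big).\tag{5.7}$$

*Step 4: the rate.* For $f\in\mathcal B$, the sampling inequality for trigonometric polynomials gives $n^{-1}\sum_{\mathcal G_N}|f_j|^p\lesssim N^{-sp}$. Rearranging the values by size, we find

$$e_\ell\lesssim N^{-s}\big((\ell+1)/n\big)^{-\gamma}.$$

Hence

$$b(u)\lesssim\varepsilon^{-\gamma\eta}N^{-s}\min(u,N^d)^\gamma+\varepsilon.\tag{5.8}$$

Let $u$ be the smallest finite element of $\mathcal U$ with $N^{-2s}u^{2\gamma}>\Psi(\varepsilon)$, or $u=\infty$ if there is none. By the definition (2.4), every finite $u'\ge u$ satisfies $\varepsilon^2\mathcal V_N(u')\le\Psi(\varepsilon)$. Thus $\Phi(u)^2\le\varepsilon^{-2\eta}\Psi(\varepsilon)$.

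If $u=1$, then $b(u)=0$. Otherwise the minimality of $u$ and (5.8) give $b(u)^2\lesssim\varepsilon^{-2\gamma\eta}\Psi(\varepsilon)$.

We insert these bounds in (5.7) and sum over the $O(|\log\varepsilon|)$ levels. The remaining levels satisfy $\sum_{j>J}\|f_j\|_{L^2}\lesssim2^{-Js'}\lesssim\varepsilon$. The final projections do not increase the error, and (5.3) follows. The last assertion follows from Theorem 3.1 on choosing $s_0<s'$. $\square$

*Remark.* The penalties $\Phi(u)$ do not depend on the data. Given them, the estimator requires the linear solve (5.1) and $O(|\log\varepsilon|^3)$ projections. Each projection is a second order cone program of size polynomial in $1/\varepsilon$. The degree of this polynomial is large, and we make no claim of optimal cost.

*Remark.* The restriction $d\le3$ enters only through Lemma 4.2, and (D2) is needed only for $d=3$. We do not know whether (1.3) holds for $d\ge4$, or whether $\varepsilon^{o(1)}$ can be replaced by a power of $|\log\varepsilon|$.

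## 6. Two examples.

Suppose that $\mathcal V(N,\omega)\lesssim(N^s|\omega|^{-\gamma})^{2\beta}$ up to powers of $\log N$. Suppose also that the reverse inequality holds along some family of ellipsoids with $|\omega|\sim N^x$. Then (2.4) and Theorem 5.1 give

$$\mathcal R(\varepsilon)=\varepsilon^{2/(1+\beta)+o(1)}.$$

We compute $\beta$ for two families of operators, with $t\ge0$.

**Zeros on crossing hyperplanes.** Let $0\le k<d\le3$ and $K=\partial_1\cdots\partial_k(I-\Delta)^{-(t+k)/2}$. By (2.3),

$$m(\xi)=\langle\xi\rangle^{-t-k}\langle\xi_1\rangle\cdots\langle\xi_k\rangle.$$

Let $w_i$ be the half-width of $\omega$ in the $i$th coordinate. By (2.5), $m_\omega(\xi)\gtrsim N^{-t-k}\prod_{i\le k}(|\xi_i|+w_i)$ on $B_N$. Therefore

$$\mathcal V(N,\omega)\lesssim\frac{N^{2t+d+k}}{|\omega|\,w_1\cdots w_k}\lesssim\frac{N^{2t+d+k}}{|\omega|\max(1,|\omega|N^{k-d})}.$$

The logarithm of the right side is piecewise affine in $\log|\omega|$, so it suffices to consider $|\omega|\sim1$, $N^{d-k}$ and $N^d$. The bound is attained in these three cases. One takes $B_1$, the ellipsoid whose first $k$ semiaxes are $1$ and whose others are $N/2$, and $B_{N/2}$. Hence

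$$\beta=\max\Big\{\frac{t+(d+k)/2}{s},\ \frac{t+k}{s'+k\gamma},\ \frac t{s'}\Big\}.\tag{6.1}$$

For $k=0$ these are the classical dense and sparse exponents. The classes of [8] lie on the line where the two coincide.

**The dipole kernel.** Let $d=3$ and $Q(\xi)=\xi_1^2+\xi_2^2-2\xi_3^2$, and let $K$ have the symbol $Q(\xi)|\xi|^{-2}\langle\xi\rangle^{-t}$. Up to a constant, this is the operator of section 1.3 followed by an elliptic blur. By (2.3), $m=\tilde Q\langle\xi\rangle^{-t-2}$.

Write $\omega=AB_1$ with $A$ symmetric. On $B_{2N}$ we have

$$m_\omega(\xi)\gtrsim N^{-t-2}\big(1+|Q(\xi)|+|A\nabla Q(\xi)|\big).$$

In the variable $\zeta=A\nabla Q(\xi)$, the form $Q$ has eigenvalues $1\gtrsim|q_1|\ge|q_2|\ge|q_3|$ whose product has modulus $\sim|\omega|^{-2}$. In particular $|q_1q_2|^{1/2}\gtrsim|\omega|^{-2/3}$.

Integrating first over the two leading eigendirections, we find that for $1\le\lambda\lesssim N^2$ the set $\{\xi:\ |Q|+|\zeta|\le\lambda\}$ has volume

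$$\lesssim|\omega|^{-1}\lambda^2|q_1q_2|^{-1/2}\log N\lesssim\lambda^2|\omega|^{-1/3}\log N.$$

The weights $m_\omega$ are uniformly temperate, so the sum defining $\mathcal V$ is controlled by the corresponding integral. Summation over dyadic $\lambda$ gives

$$\mathcal V(N,\omega)\lesssim N^{2t+4}|\omega|^{-4/3}\log^2N.$$

Up to the logarithms this is attained by $B_1$ and by $B_{N/2}$. Hence

$$\beta=\max\{(t+2)/s,\ t/s'\}.\tag{6.2}$$

Compare this with (6.1) for $d=3$ and $k=1$. Both symbols have order $-t$ and vanish simply on a surface. Nevertheless, the planar zero set gives a polynomially larger risk whenever $(t+3)\gamma<s<(2t+4)\gamma$. The Sobolev mapping properties of a nonelliptic operator therefore do not determine its minimax rate.

**Comparison with the WVD.** Take $K=m(D)$ on $\mathbb T^3$ with the dipole weight, and use periodized Meyer wavelets. The sum of $m^{-2}$ over a dyadic shell of radius $2^j$ is at least of order $2^{(2t+4)j}$. Hence some empirical WVD coefficient at level $j$ has variance at least of order $\varepsilon^22^{(2t+1)j}$.

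Consider any rule that estimates each coefficient from its own empirical value alone. A two-point argument shows that its maximal risk is at least of order

$$\sup_j\min\{2^{-2js'},\ \varepsilon^22^{(2t+1)j}\}.$$

This corresponds to $\beta=(t+\frac12)/s'$, which exceeds (6.2) whenever $s<(2t+4)\gamma$. In that range $f_\varepsilon$ improves on every such rule by a power of $\varepsilon$. For $t>0$, the range contains all the classes $1/p=1/2+s/(2t+3)$ considered in [8].

## Appendix A. Semialgebraic weights and convolution operators.

**Closure properties.** Suppose that a product of positive polynomials varies by a factor at most $2$ on a segment. By the first inequality in (2.5), each factor varies by a bounded factor there. By the last one, the segment splits into a bounded number of pieces on each of which every factor varies by a factor at most $2$.

The product of the polynomials attached to several tame weights therefore serves for all of them. It also serves for their sums, products and real powers.

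**Semialgebraic weights.** Let $m$ be temperate and semialgebraic. It satisfies a nontrivial identity $\sum_ia_i(\xi)m(\xi)^i=0$, in which we list only the nonzero polynomials $a_i$. Let $P$ be a large multiple of $\prod_i\tilde a_i^{\,2}$. Then $P\ge1$ and $|\partial^\alpha P|\lesssim P$.

Given $\xi$, (2.5) provides $\zeta\in\xi+B_1$ with $|a_i(\zeta)|\sim\tilde a_i(\xi)$ for all $i$. The two largest terms of the identity at $\zeta$ are comparable. Hence, for some $i\ne k$,

$$m(\xi)\sim m(\zeta)\sim\big(\tilde a_i(\xi)/\tilde a_k(\xi)\big)^{1/(k-i)}.$$

On a segment where $P$ varies by a factor at most $2$, each $\tilde a_i$ varies by a bounded factor. The values of $\log m$ on the segment thus lie in a bounded number of intervals of bounded length. By temperance, $\log m$ changes by $O(1)$ between points at distance at most $1$. Its oscillation on the segment is therefore bounded, which is (2.1).

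**Convolutions.** Assume (2.3). The weight $m=\tilde Qm_0$ is tame by what precedes. For functions supported in a fixed compact set, Hörmander's theorem [16, Theorem 10.3.2] and the closed graph theorem give

$$\int|Q|^2m_0^2|\hat f|^2\sim\int\tilde Q^2m_0^2|\hat f|^2.$$

Thus $\|Kf\|^2\sim\int m^2|\hat f|^2$.

Let $\varphi\in C_c^\infty((-\frac12,\frac12)^d)$ equal $1$ on $\Omega$. For $f\in L^2(\Omega)$,

$$\hat f(\xi)=\int_{\mathbb R^d}\hat\varphi(\xi-\zeta)\hat f(\zeta)\,d\zeta=\sum_{\zeta\in\mathbb Z^d}\hat\varphi(\xi-\zeta)\hat f(\zeta).$$

Since $\hat\varphi$ decays rapidly and $m$ is temperate, Schur's test shows that $\int m^2|\hat f|^2\sim\|f\|_m^2$. This proves (2.2).
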